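\documentclass[11pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Rex}{{]}{-\infty},+\infty]}
\newcommand{\ps}{\smallbreak}
\newcommand{\lsc}{lower semicontinuous}
\newcommand{\del}{\partial}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\tos}{\rightrightarrows}
\newcommand{\yb}{\bar y}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\epi}{epi}

\begin{document}

\title[Br{\o}ndsted-Rockafellar property without prox-boundedness]
{Br{\o}ndsted-Rockafellar property of subdifferentials of arbitrary lower semicontinuous functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that the subdifferential of every proper \lsc\ function on a Banach space has the
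Br{\o}ndsted-Rockafellar property. This removes both the prox-boundedness assumption and the
threshold from a theorem of Lassonde. We then prove a stronger, local theorem, in which
$\eps$-monotone relatedness is only tested over a ball, against almost negatively aligned
points of the graph. The constants are optimal, and the closure in the conclusion is needed
in every infinite-dimensional space.
\end{abstract}


\maketitle

The Br{\o}ndsted-Rockafellar property of an operator $T:X\tos X^*$ on a Banach space turns an
inequality into a distance estimate. Writing $T^\eps$ for the set of pairs $(x,x^*)$ such that
$\la y^*-x^*,y-x\ra\ge-\eps$ for all $(y,y^*)\in T$, it asks that
\begin{equation}\label{BR}
T^\eps\subset\cl\left(T+\sqrt{\eps/\lambda}\,B_X\times\sqrt{\lambda\eps}\,B_{X^*}\right)
\end{equation}
for $\eps\ge0$ and $\lambda>0$. Its model is the 1965 theorem of Br{\o}ndsted and Rockafellar
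\cite{BR65} on $\eps$-subgradients. In 1999, it was established by Burachik and Svaiter
\cite{BS99} for maximal monotone operators on reflexive spaces, and by Simons \cite{Sim99} for
subdifferentials of convex functions on any Banach space; see also \cite{MS08,Sim08}.
Lassonde \cite[Theorem 2.4]{Las15} then obtained \eqref{BR} for the subdifferential $T=\del f$
of a nonconvex function, provided $f$ is prox-bounded and $\lambda$ exceeds its threshold
$\lambda_f$. Simons and Wang \cite{SW15} proved a related density theorem, also under a
quadratic lower bound, and a recent version of the theorem of \cite{BR65} in geodesic spaces
\cite{DV26} deals with convex functions bounded from below. For general \lsc\ functions, we know
of \eqref{BR} only in the case $\eps=0$, due to Jules and Lassonde \cite{JL14,Las14}.
Here we prove it for all such functions, all $\eps\ge0$ and all $\lambda>0$, and we weaken
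its hypothesis to a local one.

The proof in \cite{Las15} goes through the density of the range of $\del f(x+\cdot)+\lambda J$,
where $J$ is the duality mapping. This density can fail without the lower bound on $f$, already
on the real line \cite[Example 3.5]{SW15}. In the first section, we show that the lower bound can
be read off from any single element of $(\del f)^\eps$: such an element forces a linear
perturbation of $f$ to decrease at most logarithmically along rays. For the usual subdifferentials,
this describes $(\del f)^\eps$ exactly. It gives \eqref{BR} in full generality, but it also shows
that $(\del f)^\eps$ is empty unless $f$ is prox-bounded with $\lambda_f=0$.

The second section contains the main theorem, which is not subject to this limitation.
We replace $(\del f)^\eps$ by a larger set $E^\eps_Rf$. Roughly, the inequality
$\la y^*-x^*,y-x\ra\ge-\eps$ is now required only when $\|y-x\|<R$, when $f-x^*$ is smaller
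at $y$ than at $x$, and when $y^*-x^*$ and $y-x$ point in almost opposite directions.
We show that $E^\eps_Rf$ is still contained in the right-hand side of \eqref{BR} for every
positive $\lambda\ge\eps/R^2$. The argument along rays is no longer available. It is replaced by
a mean value inequality for the infimum of $f-x^*$ over concentric balls, valid even when this
infimum is $-\infty$.

The third section is about sharpness. The constants cannot be improved. For convex functions,
the new hypothesis is necessary up to a universal factor, while the old one is not.
Finally, the closure in \eqref{BR} can be deleted for all \lsc\ functions only in finite
dimension, and for all convex ones only in reflexive spaces.

\section{Enlargements of the subdifferential}

Throughout, $X\ne\{0\}$ is a real Banach space with dual $X^*$, and $B_X$, $B_{X^*}$ are the
closed unit balls. We write $B(x,r)$ for the closed ball and $U(x,r)$ for the open ball of center
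$x$ and radius $r$, with $U(x,\infty)=X$. Closures are taken in norm, $t^+:=\max\{t,0\}$, and
an operator is not distinguished from its graph. For $\lambda>0$ and $\eps\ge0$ we put
$$Q(\lambda,\eps):=\sqrt{\eps/\lambda}\,B_X\times\sqrt{\lambda\eps}\,B_{X^*}.$$
A function $f:X\to\Rex$ is \textit{proper} if $\dom f:=\{f<\infty\}$ is nonempty. It is
\textit{prox-bounded} if $\inf(f+\frac\lambda2\|\cdot\|^2)>-\infty$ for some $\lambda>0$, and its
\textit{threshold} $\lambda_f$ is then the infimum of these $\lambda$.

We use the framework of \cite{Las15}. A \textit{subdifferential} $\del$ assigns an operator
$\del f:X\tos X^*$ to each proper \lsc\ $f$, reduces to the subdifferential of convex analysis on
convex functions, and obeys the second of the two principles below. The first one is Ekeland's
theorem \cite{Eke74}.
\ps
\textit{Variational Principle}. Let $h$ be \lsc\ and bounded from below on a closed set
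$W\subset X$, let $z\in W\cap\dom h$ and let $\gamma>0$. Then some $y\in W$ satisfies
$h(y)+\gamma\|y-z\|\le h(z)$ and minimizes $h+\gamma\|\cdot-y\|$ on $W$.
\ps
\textit{Separation Principle}. Let $f$ and $\varphi$ be \lsc\ and finite at $y$, with
$\varphi$ convex and Lipschitz near $y$. If $y$ is a local minimizer of $f+\varphi$, then
$0\in\del f(y)+\del\varphi(y)$.
\ps
The Clarke subdifferential $\del_C$ is an example in every Banach space; see \cite{JL14,Las15}
for others. We shall need its definition \cite{Cla90}. For $y\in\dom f$, a vector
$(v,\nu)\in X\times\R$ is \textit{tangent} to $\epi f$ at $(y,f(y))$ if, whenever
$(y_n,\tau_n)\to(y,f(y))$ in $\epi f$ and $s_n\downarrow0$, there are $(v_n,\nu_n)\to(v,\nu)$
with $(y_n,\tau_n)+s_n(v_n,\nu_n)\in\epi f$ for large $n$. Then $y^*\in\del_Cf(y)$ means that
$\la y^*,v\ra\le\nu$ for all these $(v,\nu)$. Outside $\dom f$, $\del_Cf$ is empty.
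The inclusion $\del f\subset\del_Cf$ is assumed only where stated.
\ps
Our first theorem is due to Lassonde \cite[Theorem 3.1]{Las14} when $\eps=0$. We follow his
scheme, and the penalization in the first step is that of \cite[Theorem 2.1]{JL14}.

\begin{theorem}\label{rays}
Let $X$ be a Banach space, $f:X\to\Rex$ be proper \lsc, $\eps\ge0$, $(x,x^*)\in X\times X^*$ and
$g:=f-x^*$. If $(x,x^*)\in(\del f)^\eps$, then
\begin{equation}\label{ray}
g(x+t(y-x))\le g(y)+\eps\log(1/t),\quad\forall y\in X,\ \forall t\in{]0,1]},
\end{equation}
and $f$ is prox-bounded with $\lambda_f=0$. Conversely, if $\del f\subset\del_Cf$, then
\eqref{ray} implies $(x,x^*)\in(\del f)^\eps$.
\end{theorem}

\begin{proof}
Let $(x,x^*)\in(\del f)^\eps$. We first claim that
\begin{equation}\label{dini}
\liminf_{s\downarrow0}\frac{g(\yb+s(x-\yb))-g(\yb)}{s}\le\eps,\quad\forall\yb\in\dom f.
\end{equation}
Suppose that the lower limit exceeds some $c>\eps$. Then $\yb\ne x$. Pick $z^*\in X^*$ with
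$\la z^*,x-\yb\ra=c$, put $G:=g-z^*$, and let $d_L$ be the distance to the segment $L:=[\yb,x]$.
On a small enough ball $W:=B(\yb,\delta)$, the function $G$ is bounded from below, and
$G\ge G(\yb)$ on $L\cap W$. The nonnegative numbers
$$\eta_n:=G(\yb)-\inf_W(G+nd_L)$$
decrease to $0$. Otherwise there would be $\eta>0$ and $z_n\in W$ with
$G(z_n)+nd_L(z_n)\le G(\yb)-\eta$. Then $d_L(z_n)\to0$, and a subsequence would converge to a point
of $L\cap W$ where $G\le G(\yb)-\eta$.

Apply the Variational Principle to $G+nd_L$ on $W$, starting from $\yb$, with
$\gamma_n:=\sqrt{\eta_n}+1/n$. The resulting points $y_n$ satisfy $\|y_n-\yb\|\le\gamma_n$, so they
are interior to $W$ for large $n$. The Separation Principle then gives $y_n^*\in\del f(y_n)$,
$\zeta_n^*\in\del d_L(y_n)$ and $e_n^*\in\gamma_nB_{X^*}$ with
$y_n^*-x^*=z^*-n\zeta_n^*-e_n^*$. Since $\la\zeta_n^*,x-y_n\ra\le d_L(x)-d_L(y_n)\le0$, we get
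$$-\eps\le\la y_n^*-x^*,y_n-x\ra\le\la z^*-e_n^*,y_n-x\ra\longrightarrow-c.$$
This contradiction proves \eqref{dini}.

Now let $y\in\dom f$, $0<t<1$ and $c>\eps$. The \lsc\ function
$$k(u):=g(x+e^{-u}(y-x))-cu$$
attains a finite minimum on $[0,\log(1/t)]$ at some $u_0$. If $u_0<\log(1/t)$, the point
$\yb:=x+e^{-u_0}(y-x)$ satisfies $g(\yb+(1-e^{-u})(x-\yb))-g(\yb)\ge cu$ for small $u>0$,
contrary to \eqref{dini}. Hence $k(\log(1/t))\le k(0)$, and \eqref{ray} follows as
$c\downarrow\eps$.

By lower semicontinuity, $g\ge\mu$ on some ball $B(x,\delta)$, with $\mu\in\R$ and $\delta>0$.
By \eqref{ray}, $g(y)\ge\mu-\eps\log(\|y-x\|/\delta)$ outside this ball. So $f$ is prox-bounded
and $\lambda_f=0$.
\ps
Conversely, assume \eqref{ray} and let $y^*\in\del_Cf(y)$. If $(y_n,\tau_n)\in\epi f$ and
$0<s_n<1$, then
$$f(y_n+s_n(x-y_n))\le\tau_n+s_n\la x^*,x-y_n\ra-\eps\log(1-s_n).$$
Thus $(x-y,\la x^*,x-y\ra+\eps)$ is tangent to $\epi f$ at $(y,f(y))$, and therefore
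$\la y^*-x^*,x-y\ra\le\eps$.
\end{proof}

Together with Lassonde's theorem, this yields \eqref{BR} for $T=\del f$ with no restriction on
$f$ or on $\lambda>0$. The next section proves more, and uses neither of these two results.

\section{Localization}

Fix a proper \lsc\ function $f$ and a pair $(x,x^*)\in X\times X^*$. Put
$$g:=f-x^*,\qquad m(r):=\inf_{B(x,r)}g\in[-\infty,+\infty]\quad(r>0).$$
The function $m$ is nonincreasing. By lower semicontinuity, $m(r)\to g(x)$ as $r\downarrow0$; in
particular $m(r)>-\infty$ for small $r$. For $0<\delta<1$, let $A_\delta$ be the set of all
$(y,y^*)\in\del f$ such that
$$g(y)<g(x)\quad\mbox{and}\quad\la y^*-x^*,y-x\ra\le-(1-\delta)\|y^*-x^*\|\,\|y-x\|.$$
For $r>0$, with the convention $\sup\emptyset=0$, define
$$\omega(r):=\inf_{0<\delta<1}\,\sup\bigl\{\|y^*-x^*\|:(y,y^*)\in A_\delta,\
\bigl|\|y-x\|-r\bigr|<\delta\bigr\}\in[0,+\infty].$$
The supremum for $(r,\delta)$ dominates the one for $(r',\delta/2)$ when $|r'-r|<\delta/2$, so
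$\omega$ is upper semicontinuous. This function is a variant of the negative alignment set, which
Simons \cite{Sim99} studied for maximal monotone operators in connection with the
Br{\o}ndsted-Rockafellar property.

For $\eps\ge0$ and $R\in{]0,\infty]}$, we let $E^\eps_Rf$ be the set of all pairs $(x,x^*)$ such that
$$U(x,R)\cap\dom f\ne\emptyset\quad\mbox{and}\quad r\,\omega(r)\le\eps,\ \ \forall r\in{]0,R[}.$$
Here is a simple sufficient condition. Suppose that $U(x,R)$ meets $\dom f$ and that, for some
$\sigma\in[0,1[$, all $(y,y^*)\in\del f$ with $y\in U(x,R)$ satisfy
\begin{equation}\label{suff}
\la y^*-x^*,y-x\ra\ge-(1-\sigma)\eps-\sigma\|y^*-x^*\|\,\|y-x\|.
\end{equation}
For those which lie in $A_\delta$ we have $(1-\delta-\sigma)\|y^*-x^*\|\|y-x\|\le(1-\sigma)\eps$.
Letting $\delta\downarrow0$, we see that $(x,x^*)\in E^\eps_Rf$. In particular, the case
$\sigma=0$, $R=\infty$ gives
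\begin{equation}\label{incl}
(\del f)^\eps\subset E^\eps_\infty f.
\end{equation}

The key step is the following mean value inequality. Finding almost radial gradients by
minimizing over a ball is a classical idea, found in Schechter's critical point theorem for
smooth functionals bounded from below \cite{Sch99,Pre13}. To dispense with the lower bound,
we minimize an exponential of $g$. The convexity of $-\log$ then lets us return to $\del f$ with
the Separation Principle alone.

\begin{proposition}\label{mvi}
If $0<a<b$ and $m(a)>m(b)$, then
$$m(a)-m(b)\le(b-a)\max_{[a,b]}\omega.$$
The values $m(a)=+\infty$ and $m(b)=-\infty$ are allowed.
\end{proposition}

\begin{proof}
The maximum exists by upper semicontinuity. Let $p>0$ with $p(b-a)<m(a)-m(b)$. We have to find
$r\in[a,b]$ with $\omega(r)\ge p$. Choose $z\in B(x,b)$ and $\tau\in\R$ such that
$$g(z)+p(b-a)<\tau\le m(a).$$
Since $\kappa(e^{s/\kappa}-1)\to s$ as $\kappa\to\infty$, we can fix $\kappa>0$ so that the positive
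\lsc\ function $h:=\kappa\exp((g-\tau)/\kappa)$ satisfies $h(z)+p(b-a)<\kappa$.
For integers $n>1/p$, consider the convex Lipschitz functions
$$\theta_n(y):=p(\|y-x\|-a)^++n(\|y-x\|-b)^+.$$
We have $(h+\theta_n)(z)<\kappa$. By the Variational Principle, there is $y_n$ with
$(h+\theta_n)(y_n)<\kappa$ which minimizes $h+\psi_n$ on $X$, where
$\psi_n:=\theta_n+\frac1n\|\cdot-y_n\|$. From $h(y_n)<\kappa$ and $\theta_n(y_n)<\kappa$ we obtain
\begin{equation}\label{where}
g(y_n)<\tau\le m(a)\le g(x),\qquad a<\|y_n-x\|<b+\kappa/n.
\end{equation}

Put $c_n:=(h+\psi_n)(y_n)$ and define
$$\varphi_n:=-x^*-\kappa\log(c_n-\psi_n)\ \mbox{ on }\{\psi_n<c_n\},\qquad
\varphi_n:=+\infty\ \mbox{ elsewhere}.$$
This function is convex and \lsc. It is Lipschitz near $y_n$, because $c_n-\psi_n(y_n)=h(y_n)>0$.
On $\{\psi_n<c_n\}$,
$$f+\varphi_n=\tau-\kappa\log\kappa+\kappa\log\frac{h}{c_n-\psi_n},$$
and $h\ge c_n-\psi_n$ with equality at $y_n$. Hence $y_n$ minimizes $f+\varphi_n$. Computing
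directional derivatives gives $\del\varphi_n(y_n)=-x^*+(\kappa/h(y_n))\,\del\psi_n(y_n)$. So the
Separation Principle provides $y_n^*\in\del f(y_n)$ and $v_n^*\in\del\psi_n(y_n)$ such that
$$x^*-y_n^*=\frac{\kappa}{h(y_n)}\,v_n^*.$$
As $\|y_n-x\|>a$, the convex sum and maximum rules show that $v_n^*=\mu_nu_n^*+e_n^*$ with
$$p\le\mu_n\le p+n,\quad\|u_n^*\|=1,\quad\la u_n^*,y_n-x\ra=\|y_n-x\|,\quad\|e_n^*\|\le1/n.$$
Thus $\bigl|\|v_n^*\|-\mu_n\bigr|\le1/n$ and $\la v_n^*,y_n-x\ra\ge(\mu_n-1/n)\|y_n-x\|$.
Since $\kappa/h(y_n)>1$, it follows that $\|y_n^*-x^*\|\ge p-1/n$ and
$$\la y_n^*-x^*,y_n-x\ra\le-\frac{np-1}{np+1}\,\|y_n^*-x^*\|\,\|y_n-x\|.$$
In view of \eqref{where}, each $A_\delta$ contains $(y_n,y_n^*)$ for all large $n$, and a
subsequence of $(\|y_n-x\|)$ converges to some $r\in[a,b]$. Therefore $\omega(r)\ge p$.
\end{proof}

Finiteness of $\omega$ is thus enough to control both the function and its subdifferential:

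\begin{proposition}\label{growth}
Let $R\in{]0,\infty]}$. Assume that $U(x,R)$ meets $\dom f$ and that $\omega$ is finite on
$]0,R[$. Then $m$ is finite on $]0,R[$, and
\begin{gather}
m(a)\le m(b)+\int_a^b\omega(r)\,dr\qquad(0<a<b<R),\label{int}\\
\inf\{\|y^*-x^*\|:(y,y^*)\in\del f,\ \|y-x\|<\alpha\}\le\omega(\alpha)\qquad(0<\alpha<R).\label{dist}
\end{gather}
\end{proposition}

\begin{proof}
Given $r\in{]0,R[}$, choose $0<a<r<b<R$ with $m(a)>-\infty$ and $m(b)<+\infty$. Either
$m(a)=m(b)$, or $m(a)-m(b)$ is finite by Proposition \ref{mvi}. In both cases $m(a)$ and $m(b)$
are finite, and so is $m(r)$. Proposition \ref{mvi} and the upper semicontinuity of $\omega$
now show that $m$ is locally Lipschitz on $]0,R[$ and that $-m'\le\omega$ wherever $m'$ exists.
This gives \eqref{int}.

Let $\beta>\omega(\alpha)$ and take $a\in{]0,\alpha[}$ with $\max_{[a,\alpha]}\omega<\beta$.
By Proposition \ref{mvi}, some $z\in B(x,a)$ satisfies $g(z)<m(\alpha)+\beta(\alpha-a)$.
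The Variational Principle gives a point $y$ which minimizes $g+\beta\|\cdot-y\|$ on $B(x,\alpha)$,
with $\beta\|y-z\|\le g(z)-g(y)<\beta(\alpha-a)$. Hence $\|y-x\|<\alpha$, and the Separation
Principle gives $y^*\in\del f(y)$ with $\|y^*-x^*\|\le\beta$. This proves \eqref{dist}.
\end{proof}

Estimate \eqref{dist} is a Br{\o}ndsted-Rockafellar property with variable error. For instance,
if $\la y^*-x^*,y-x\ra\ge-\theta(\|y-x\|)$ on the part of $\del f$ lying over $U(x,R)$, with
$\theta\ge0$ continuous and of arbitrary growth, then $\omega(\alpha)\le\theta(\alpha)/\alpha$.
For a constant error we get our main result, where $\eps/R^2$ is read as $0$ when $R=\infty$.

\begin{theorem}\label{main}
Let $X$ be a Banach space, $f:X\to\Rex$ be proper \lsc, $\eps\ge0$ and $R\in{]0,\infty]}$.
Then, for every $\lambda>0$ with $\lambda\ge\eps/R^2$,
\begin{equation}\label{mainincl}
E^\eps_Rf\subset\cl\left(\del f+\sqrt{\eps/\lambda}\,B_X\times\sqrt{\lambda\eps}\,B_{X^*}\right).
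\end{equation}
In particular, $T=\del f$ satisfies \eqref{BR} for all $\eps\ge0$ and $\lambda>0$.

More precisely, let $(x,x^*)\in E^\eps_Rf$ and $g:=f-x^*$. For all real numbers $\alpha,\beta$ with
$0<\alpha\le R$ and $\alpha\beta>\eps$, there is $(y,y^*)\in\del f$ such that
\begin{gather*}
\|y-x\|<\alpha,\qquad\|y^*-x^*\|\le\beta,\qquad g(y)\le g(x),\\
g(y)\le g(z)+\beta\|z-y\|,\quad\forall z\in U(x,R).
\end{gather*}
If $\eps=0$, then $x$ minimizes $g$ on $U(x,R)$ and $x^*\in\del f(x)$.
\end{theorem}

\begin{proof}
Let $(x,x^*)\in E^\eps_Rf$. By Proposition \ref{growth}, $m$ is finite on $]0,R[$ and
\begin{equation}\label{log}
m(a)-m(r)\le\eps\log(r/a)\le(\eps/a)(r-a)\qquad(0<a<r<R).
\end{equation}
Choose $a,b$ with $\eps/\beta<a<b<\alpha$ and put $\eta:=(\beta-\eps/a)(b-a)>0$. Take
$z_0\in B(x,a)$ with $g(z_0)\le\min\{g(x),m(a)+\eta\}$, and let
$$S:=\{z\in U(x,R):g(z)+\beta\|z-z_0\|\le g(z_0)\}.$$
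If $z\in S$ and $r:=\|z-x\|>a$, then by \eqref{log}
$$m(a)+(\beta-\eps/a)(r-a)\le m(r)+\beta(r-a)\le g(z)+\beta\|z-z_0\|\le m(a)+\eta,$$
so $r\le b$. Thus $S\subset B(x,b)$. The Variational Principle on $B(x,b)$, started from $z_0$,
gives $y\in S$ which minimizes $g+\beta\|\cdot-y\|$ on $B(x,b)$. Any $z\in U(x,R)$ with
$g(z)+\beta\|z-y\|<g(y)$ would belong to $S$ by the triangle inequality, hence to $B(x,b)$, which
is impossible. So $y$ minimizes $g+\beta\|\cdot-y\|$ on $U(x,R)$, and the Separation Principle
yields $y^*\in\del f(y)$ with $\|y^*-x^*\|\le\beta$. Moreover $\|y-x\|\le b<\alpha$ and
$g(y)\le g(z_0)\le g(x)$.

If $\eps>0$, we obtain \eqref{mainincl} by taking $\alpha=\sqrt{\eps/\lambda}$ and letting
$\beta\downarrow\sqrt{\lambda\eps}$. If $\eps=0$, then $m$ is constant on $]0,R[$ by \eqref{log},
and its finite value is $\lim_{r\downarrow0}m(r)=g(x)$. So $x$ minimizes $g$ on $U(x,R)$, and
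$x^*\in\del f(x)$ by the Separation Principle. Finally, \eqref{BR} follows from \eqref{mainincl}
and \eqref{incl}.
\end{proof}

The case $\eps=0$, $R=\infty$ already goes beyond the inclusion $(\del f)^0\subset\del f$ of
\cite{JL14}. Indeed, if $x^*\notin\del f(x)$, then $\omega(r)>0$ for some $r$, so there are
$(y_n,y_n^*)\in\del f$ with $y_n\ne x$, $y_n^*\ne x^*$ and
$$\frac{\la y_n^*-x^*,y_n-x\ra}{\|y_n^*-x^*\|\,\|y_n-x\|}\longrightarrow-1.$$
Thus the almost negative alignment property, proved by Simons for convex functions
(see \cite{Sim08}), holds for every proper \lsc\ function.

\section{Sharpness}

We begin with the constants. Let $X=\R$, $\del=\del_C$, $0<R<\infty$, and
$$f(y):=-\log y-\bigl((y-R)^+\bigr)^4\ \mbox{ for }y>0,\qquad f(y):=+\infty\ \mbox{ for }y\le0.$$
This function is not prox-bounded, so all the sets $(\del f)^\eps$ are empty. Its subdifferential
is the graph of $f'$, which is closed in $\R^2$. We have $yf'(y)\le-1$, with equality exactly when
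$y\le R$. Hence $(0,0)\in E^1_Rf$ by \eqref{suff}. On the other hand, the closed set
$\del f+Q(\lambda,\eps)$ never contains $(0,0)$ when $\eps<1$. When $\eps=1$, it contains $(0,0)$
only if $\lambda^{-1/2}\le R$. So neither the size of the box nor the range of $\lambda$ in
\eqref{mainincl} can be improved.
\ps
Next, for convex functions, Theorem \ref{main} has a converse.

\begin{proposition}\label{converse}
Let $f$ be proper, convex and \lsc, and let $\eps\ge0$. Then
$$E^\eps_\infty f\subset\bigcap_{\lambda>0}\cl\bigl(\del f+Q(\lambda,\eps)\bigr)
\subset E^{(3+2\sqrt2)\eps}_\infty f.$$
\end{proposition}

\begin{proof}
The first inclusion is \eqref{mainincl}. Let $(x,x^*)$ belong to the intersection, and let
$(y,y^*)\in A_\delta$ with $s:=\|y^*-x^*\|>0$. Put $\rho:=\|y-x\|>0$. The choice $\lambda=s/\rho$
gives $(z_n,z_n^*)\in\del f$ with
$$\limsup_n\|z_n-x\|\le\sqrt{\eps\rho/s},\qquad\limsup_n\|z_n^*-x^*\|\le\sqrt{\eps s/\rho}.$$
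By monotonicity,
$$0\le\la y^*-z_n^*,y-z_n\ra\le-(1-\delta)\rho s+s\|z_n-x\|+(\rho+\|z_n-x\|)\|z_n^*-x^*\|.$$
Hence $(1-\delta)\rho s\le2\sqrt{\eps\rho s}+\eps$, that is,
$\sqrt{\rho s}\le\sqrt\eps\,(1+\sqrt{2-\delta})/(1-\delta)$. Letting $\delta\downarrow0$, we get
$r\omega(r)\le(1+\sqrt2)^2\eps$ for all $r>0$.
\end{proof}

No such converse holds for $(\del f)^\eps$, even for a continuous convex quadratic function.
On $\ell^2$, let
$$f(y):=\sum_{i\ge1}\bigl(\tfrac12\,4^{-i}y_i^2-2^{-i}y_i\bigr),\qquad
y^{(n)}:=(2,4,\dots,2^n,0,\dots),\quad y^{(0)}:=0.$$
Then $\|y^{(n)}\|\le2^{n+1}/\sqrt3$ and $\|\nabla f(y^{(n)})\|=2^{-n}/\sqrt3$. Given $\beta>0$, the
least $n\ge0$ with $\|\nabla f(y^{(n)})\|\le\beta$ satisfies $\|y^{(n)}\|\le4/(3\beta)$. So
$(0,0)\in\del f+Q(\lambda,4/3)$ for all $\lambda$, and $(0,0)\in E^8_\infty f$ by Proposition
\ref{converse}. But $\la\nabla f(y^{(n)}/2),y^{(n)}/2\ra=-n/4$, so $(0,0)$ lies in none of the
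sets $(\del f)^\eps$.
\ps
It remains to decide when the closure is needed. For convex $f$ and the set $(\del f)^\eps$,
assertion (a) below is contained in \cite{BS99}.

\begin{theorem}\label{closure}
Let $X$ be a Banach space.

{\rm(a)} If $X$ is reflexive and $f$ is proper and weakly \lsc, then
$E^\eps_Rf\subset\del f+Q(\lambda,\eps)$ for all $\eps\ge0$, $R\in{]0,\infty]}$ and
$\lambda>\eps/R^2$.

{\rm(b)} If $X$ is infinite-dimensional, there is a proper \lsc\ function $f$ on $X$ such that
\begin{equation}\label{bad}
\la y^*,y\ra=-1\quad\mbox{and}\quad\|y\|\,\|y^*\|>1,\qquad\forall(y,y^*)\in\del_Cf.
\end{equation}
If $X$ is not reflexive, $f$ can be taken convex.

Consequently, when $\del\subset\del_C$, the inclusions
$(\del f)^\eps\subset\del f+Q(\lambda,\eps)$, for $\eps\ge0$ and $\lambda>0$, hold for all proper
\lsc\ $f$ if and only if $\dim X<\infty$. They hold for all the convex ones if and only if $X$ is
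reflexive.
\end{theorem}

\begin{proof}
(a) Theorem \ref{main} covers $\eps=0$. Let $\eps>0$, $(x,x^*)\in E^\eps_Rf$ and
$\alpha:=\sqrt{\eps/\lambda}<b<R$. By weak compactness, $g+\frac\lambda2\|\cdot-x\|^2$ attains its
minimum on $B(x,b)$ at some $y$, and this minimum is at most $m(\alpha)+\lambda\alpha^2/2$.
If $r:=\|y-x\|>\alpha$, then \eqref{log} gives
$$g(y)+\lambda r^2/2\ge m(\alpha)-\eps\log(r/\alpha)+\lambda r^2/2>m(\alpha)+\lambda\alpha^2/2,$$
a contradiction. So $r\le\alpha<b$, and the Separation Principle gives $y^*\in\del f(y)$ with
$\|y^*-x^*\|=\lambda r\le\sqrt{\lambda\eps}$.
\ps
(b) If $X$ is not reflexive, James's theorem (see \cite{Meg98}) provides $\ell\in X^*$ of norm one
which does not attain its norm. Let $f:=-\log\ell$ on $\{\ell>0\}$ and $f:=+\infty$ elsewhere.
This function is convex and \lsc, and its only subgradient at $y\in\dom f$ is $-\ell/\ell(y)$.
Since $\ell(y)<\|y\|$, \eqref{bad} holds.

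Now let $X$ be any infinite-dimensional space. It contains a normalized basic sequence
(see \cite{Meg98}), which we relabel as $e,(e_n)_{n\in\Z}$. Its coordinate functionals extend to
a bounded family $\ell,(e_n^*)_{n\in\Z}$ in $X^*$. With $q(s):=3s^2-2s^3$, define $c:\R\to X$ by
$$c(n+s):=e+(1-q(s))e_n+q(s)e_{n+1}\qquad(n\in\Z,\ 0\le s\le1).$$
The curve $c$ is injective and $C^1$, both $c$ and $c'$ are bounded, and $\ell\circ c=1$. Also
$\|c(u)-c(v)\|\ge1/(2\sup_n\|e_n^*\|)$ when $|u-v|\ge2$. So if $(c(u_k))$ converges, then
$(u_k)$ is bounded, and it converges by injectivity. Hence $c(\R)$ is closed, and
$\Psi(t,u):=tc(u)$ is a homeomorphism of ${]0,\infty[}\times\R$ onto its image.

The function $N(u):=\log\|c(u)\|$ is bounded and Lipschitz. Its right derivative
$$D(u)=\frac1{\|c(u)\|}\max\bigl\{\la z^*,c'(u)\ra:z^*\in B_{X^*},\ \la z^*,c(u)\ra=\|c(u)\|\bigr\}$$
is bounded, and it is upper semicontinuous by weak$^*$ compactness of $B_{X^*}$. The bounded
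continuous functions $D_k(u):=\sup_v(D(v)-k|u-v|)+1/k$ are therefore strictly larger than $D$ and
decrease pointwise to $D$. Choose $k_n$ with $\int_{n-1}^{n+1}(D_{k_n}-D)\le2^{-|n|}$, and put
$$w(u):=\sum_{n\in\Z}(1-|u-n|)^+D_{k_n}(u),\qquad\Phi(u):=\int_0^uw.$$
Then $w$ is continuous, $w>D$ and $\int_\R(w-D)<\infty$. Since $\int_0^uD=N(u)-N(0)$, the $C^1$
function $\Phi$ is bounded. Define
$$f(\Psi(t,u)):=F(t,u):=-\log t-\Phi(u),$$
and $f:=+\infty$ outside the image of $\Psi$. On a sublevel set of $f$, the parameter
$t=\ell(\Psi(t,u))$ is bounded away from $0$. Hence, along a convergent sequence in this set, the
parameters $(t,u)$ converge in ${]0,\infty[}\times\R$. This shows that $f$ is \lsc.

Let $\xi=(t,u)$, $y=\Psi(\xi)$ and $\zeta\in\R^2$. If $(\Psi(\xi_k),\tau_k)\to(y,f(y))$ in $\epi f$
and $s_k\downarrow0$, then $\xi_k\to\xi$, and for large $k$
$$\bigl(\Psi(\xi_k+s_k\zeta),\ \tau_k+F(\xi_k+s_k\zeta)-F(\xi_k)\bigr)\in\epi f.$$
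As $\Psi$ and $F$ are $C^1$, the vector $(\Psi'(\xi)\zeta,F'(\xi)\zeta)$ is tangent to $\epi f$ at
$(y,f(y))$. Using $\zeta=\pm(1,0)$ and $\zeta=\pm(0,1)$, we find that every $y^*\in\del_Cf(y)$
satisfies
$$t\la y^*,c(u)\ra=-1,\qquad t\la y^*,c'(u)\ra=-w(u).$$
The first equality says that $\la y^*,y\ra=-1$. If $\|y\|\|y^*\|\le1$, then $z^*:=-\|y\|y^*$
is admissible in the formula for $D(u)$, and the second equality gives $D(u)\ge w(u)$, a
contradiction. This proves \eqref{bad}.
\ps
When $\del\subset\del_C$, \eqref{bad} implies that $(0,0)$ belongs to $(\del f)^1$ and to none of
the sets $\del f+Q(\lambda,1)$. The last assertions now follow from (a), (b) and \eqref{incl},
because a \lsc\ function is weakly \lsc\ if it is convex or if $\dim X<\infty$.
\end{proof}

\noindent{\it Final remark.}
Theorem \ref{main} localizes the hypothesis in $X$. For convex functions and $\eps=0$, one can
also localize in $X^*$: by a theorem of Simons \cite{Sim93}, it is enough to test the pairs
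$(y,y^*)$ with $y^*$ in an open convex set which contains $x^*$ and meets the range of $\del f$.
This does not carry over to \lsc\ functions. For $f(y)=-e^{-y}$ on $\R$, the points with
$|f'(y)|<1$ are those with $y>0$, and they all satisfy $yf'(y)>0$. Yet $(0,0)$ is at a positive
distance from the graph of $f'$.

\end{document}
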